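# Basis transform in linear switched systems without switching data: a sharp threshold for generic polynomial families of submodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separately identified submodels of a linear switched system lie in unrelated state bases, and they are normally aligned with data recorded across many switches. We determine when such data are unnecessary, assuming that the submodels are the values of an unknown polynomial map, with a known degree bound, at unknown points of $\mathbb R^d$. The map and the points are generic, and the local models are exact. For $n$ states, $m$ inputs and $p$ outputs, the threshold is $r=n(m+p)+mp$, whatever the degree. If $d\ge r$, no number of local models determines the system. If $d<r$, sufficiently many local models determine it uniquely, unless $m=p=1$. In that case exactly the system and its transpose remain when $d\ge2$, an explicit finite list remains when $d=1$, and one switch removes the ambiguity. For affine maps, the number of submodels needed is $d+1+dn^2/(r-d)$, up to a factor of nine.

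## 1 Introduction

Linear switched systems (LSSs) describe plants whose linear dynamics change with the configuration or the operating regime. State-space identification of an LSS commonly starts locally. Each submodel is estimated on an interval where it is active, and is obtained up to a similarity transformation of its own. The response to a switching signal depends on how these transformations are related, so the estimates must be brought to a common basis.

The established remedy uses the continuity of the state across switches [1, 2, 3]. Bencherki, Türkay and Akçay [1] recover the input-output map of an LSS with $\sigma$ submodels of order $n$ from at least $n$ transitions along each edge of a spanning tree. This takes at least $n(\sigma-1)$ switches. Zhang and Ljung [4] showed that, without a global structural assumption, the local models do not contain the missing information.

The submodels of one plant are seldom unrelated, however. They may differ through a limited number of quantities, such as load or temperature, which are not measured and whose effect on the matrices is unknown. We show that this hidden dependence can replace all the transitions. For a generic polynomial dependence and enough submodels, it does so exactly when there are fewer hidden quantities than a transfer function has free parameters. Single-input/single-output (SISO) systems keep a finite ambiguity, which we classify.

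### 1.1 Organization of the paper

Section 2 states the problem and reviews related work. Section 3 collects properties of generic families. Section 4 aligns two families whose parameters are already matched. Section 5, the central step, shows that the local models determine the hidden parameters. Section 6 bounds the number of submodels, and Section 7 states the main result. Examples and conclusions are in Sections 8 and 9.

## 2 Problem formulation

Consider the LSS

$$x(k+1)=A_{\varphi(k)}x(k)+B_{\varphi(k)}u(k),\qquad y(k)=C_{\varphi(k)}x(k)+D_{\varphi(k)}u(k),$$

with $n$ states, $m$ inputs, $p$ outputs and $\varphi(k)\in\{1,\dots,\sigma\}$, where $\sigma\ge2$. The submodels $P_\nu=(A_\nu,B_\nu,C_\nu,D_\nu)$ belong to a vector space $\mathcal S$ of dimension $M=(n+m)(n+p)$. Similarity and its derivative are written

$$T\cdot P=(TAT^{-1},TB,CT^{-1},D),\qquad X*P=(XA-AX,XB,-CX,0).$$

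Two LSSs are *isomorphic* if $P'_\nu=T\cdot P_\nu$ for one $T$ and all $\nu$. When the submodels are minimal, this is equivalent to equality of the input-output maps from the zero state under arbitrary switching [5].

**Assumption 2.1 (Local recovery).** Each $P_\nu$ is minimal and is known exactly, up to its own similarity transformation.

**Assumption 2.2 (Hidden parameters).** For given $d,e\ge1$, there are a polynomial map $F$ of degree at most $e$ in $d$ variables, with values in $\mathcal S$, and points $\theta_1,\dots,\theta_\sigma$ such that $P_\nu=F(\theta_\nu)$. Neither $F$ nor the points are known.

We work over $\mathbb C$ unless stated otherwise. Let $\mathcal F$ be the vector space of all such maps. A *configuration* is a point

$$\xi=(F,\theta_1,\dots,\theta_\sigma)\in\mathcal X_\sigma=\mathcal F\times(\mathbb C^d)^\sigma .$$

A property is *generic* if it holds outside a proper algebraic subset. It then holds for almost every real configuration.

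A *candidate* is an LSS with submodels $T_\nu\cdot P_\nu$ that also satisfies Assumption 2.2, with the same $d$ and $e$. Its map and points are arbitrary, and need not be generic or real. Real candidates that are isomorphic over $\mathbb C$ are isomorphic over $\mathbb R$, because the similarity between two minimal realizations is unique.

**Problem 2.1 (Main problem).** For which $d$ and $\sigma$ is every candidate isomorphic to the true LSS?

Throughout, we use the constants

$$r=M-n^2,\qquad c=r-d,\qquad L=\binom{d+e}{d},\qquad H=ML-n^2-d(d+1),\qquad N=\frac{en(n+1)}2 .$$

### 2.1 Motivation for a basis transformation without switches

Local models may come from separate test campaigns, with no transition recorded between them. For $e=1$, Assumption 2.2 says only that the submodels lie in some affine subspace of dimension at most $d$. Given local estimates $\hat P_\nu$, this suggests solving

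$$\min_{T_1,\dots,T_\sigma}\ \dim\operatorname{span}\{T_\nu\cdot\hat P_\nu-T_1\cdot\hat P_1:\ 2\le\nu\le\sigma\}.\tag{1}$$

Problem 2.1 then asks whether the bases that make the submodels as affinely dependent as possible are the true ones.

The only linear similarity invariants are combinations of $\operatorname{tr}A$ and the entries of $D$. They reveal at most $mp+1$ hidden parameters. The threshold will turn out to be $r=n(m+p)+mp$, which grows with the order.

### 2.2 Related work

Besides transitions [1, 2, 3], a common basis can be obtained from a canonical form known to be shared by the true submodels; see [6] and the discussion in [1]. The persistently exciting inputs of [7] also rely on switching. In linear parameter-varying identification, the same difficulty is called the coherent basis problem, and the scheduling variable is measured. Zhang and Ljung [4] solve it with input-output data. Alkhoury, Petreczky and Mercère [8] bound the error caused by incoherent bases under slow scheduling.

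Alignment by rank minimization is used for images in [9]. The closest identifiability theorem known to us is that of Yao, Peng and Tsakiris [10]. They show that a generic rank-deficient matrix can be recovered, up to one row permutation, after the entries of each column have been permuted separately. Their group is finite, whereas here each submodel carries $n^2$ continuous unknowns.

In Section 5 we use the fact that generic configurations with equal measurements give the same tangent space to the variety of measurements. This idea is borrowed from Connelly's work on global rigidity [11].

### 2.3 Contributions

All statements concern generic configurations under Assumptions 2.1 and 2.2.

1. We prove that $d<r$ is necessary and sufficient for enough local models to leave finitely many candidates up to isomorphism. The threshold does not depend on $e$.
2. Below the threshold we count the candidates exactly. There is only one when $m+p\ge3$.
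3. We show that the local models then determine the hidden parameters up to an affine change of coordinates.
4. For $e=1$ we find the number of submodels needed within a factor of nine. For $d$ near $r$, our bounds differ by less than $d+1$.

## 3 Generic families of submodels

Let $\pi(P)=(D,CB,\dots,CA^{2n-1}B)$. If $P$ is minimal, then $\pi(P')=\pi(P)$ exactly when $P'=T\cdot P$. The matrix $T$ is unique, and it is a continuous rational function of the pair [12]. Hence $d\pi$ has generic rank $r$. On the open set $\mathcal S^\circ$ of minimal systems where this rank is attained,

$$\ker d\pi_P=\{X*P:\ X\in\mathbb C^{n\times n}\}.\tag{2}$$

Let $o_i(P)$ be the determinant of the $n\times n$ observability matrix of output $i$. Let $\rho_j(P)$ be that of the controllability matrix of input $j$.

These polynomials are irreducible. By the Hautus test, $\{o_i=0\}$ is the projection of the set of pairs $([v],P)$ with $Av\in\mathbb Cv$ and $(Cv)_i=0$. That set is a vector bundle over $\mathbb P^{n-1}$, so $o_i$ is a power of an irreducible polynomial. For diagonal $A$, $o_i$ is a Vandermonde determinant times a product of distinct entries of $C$, so the power is one. The same argument applies to $\rho_j$. No two of these polynomials are proportional, since they involve different variables.

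For $F\in\mathcal F$, let $F^h(\theta_0,\theta)$ be its homogenization to degree $e$, and let $\bar F(\theta)=F^h(0,\theta)$ be its leading part. Write $\ell(\theta)$ for the trace of the state matrix of $F(\theta)$. Define the $M\times(n^2+d)$ matrix

$$J_F(\theta):(X,w)\longmapsto X*F(\theta)+\partial F(\theta)w,$$

where $\partial F$ is the Jacobian. Its image consists of the first-order changes caused by changing the basis and the parameter. We assign degree $e$ to its first $n^2$ columns and degree $e-1$ to the others. Its columnwise homogenization $J_F^h$ satisfies $J_F^h(0,\theta)=J_{\bar F}(\theta)$.

**Lemma 3.1.** Suppose $d<r$. A generic $F$ has the following properties.

(a) The maximal minors of $J_F^h$ have no common factor. If $d\ge2$, neither do those of $J_{\bar F}$. Also $\deg\ell=e$.

(b) The forms $o_i\circ F^h$ and $\rho_j\circ F^h$, all of degree $N$, are squarefree, pairwise coprime and not divisible by $\theta_0$. They are irreducible if $d\ge2$.

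(c) For generic $\theta$, no $\theta'\ne\theta$ satisfies $\pi(F(\theta'))=\pi(F(\theta))$.

*Proof.* (a) If $X*P=0$ with $X\ne0$, then $o_1(P)=\rho_1(P)=0$. This condition has codimension two. For any other $P$, the condition that $d$ vectors be dependent modulo $\{X*P\}$ has codimension $r-d+1\ge2$.

For fixed $\theta$, the pair $(F(\theta),\partial F(\theta))$ is a surjective linear function of $F$. Thus the set of $(F,\theta)$ where $J_F(\theta)$ is not injective has codimension at least two. So does its fiber over a generic $F$.

Now fix $\theta\ne0$ and complete it to a basis of $\mathbb C^d$. In this basis $\partial\bar F(\theta)=(eP,v_2,\dots,v_d)$, where $P=\bar F(\theta)$ and the $v_i$ are arbitrary. The relation $P\in\{X*P\}$ forces $\operatorname{tr}A=0$ and $D=0$, which has codimension at least two. Outside the two exceptional sets for $P$, dependence of $v_2,\dots,v_d$ modulo $\mathbb CP+\{X*P\}$ has codimension at least $r-d+1$.

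Hence, for generic $F$, the matrix $J_{\bar F}$ is injective outside a set of codimension at least two in $\mathbb C^d\setminus\{0\}$. The two counts give the assertions about minors. The assertion about $\ell$ is clear.

(b) Evaluation of $F^h$ at a nonzero point is surjective in $F$. A generic $F^h$ is therefore transversal to the smooth parts of the hypersurfaces in question. It also pulls back their singular loci and pairwise intersections to codimension at least two, and it does not map $\{\theta_0=0\}$ into any of them. This proves the first sentence.

For irreducibility, form the join in $\mathbb P^{L+M-1}$ of the degree-$e$ Veronese image of $\mathbb P^d$ and the hypersurface $\{o_i=0\}\subset\mathbb P^{M-1}$. The join is irreducible. A generic linear subspace of codimension $M$ is the graph of a generic linear map $\mathbb C^L\to\mathcal S$, that is, of a generic $F$. It meets the join in a copy of $\{o_i\circ F^h=0\}$. This section has dimension $d-1\ge1$, so it is irreducible by Bertini's theorem [14]. The same applies to $\rho_j$.

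(c) For $\theta\neq\theta'$, the values $F(\theta)$ and $F(\theta')$ are arbitrary. Similarity of the second to a minimal first value has codimension $r$. The triples $(F,\theta,\theta')$ where it holds thus form a set of dimension at most $\dim\mathcal F+2d-r<\dim\mathcal F+d$. This set does not project densely to the pairs $(F,\theta)$. $\square$

For $\mathcal S$-valued functions on a nonempty connected open set $\Omega\subset\mathbb C^d$, write $G\equiv G'$ if $G(\theta)-G'(\theta)\in\operatorname{im}J_F(\theta)$ throughout $\Omega$. The next lemma shows that constants and polynomials of degree $e$ can still be recognized modulo this relation.

**Lemma 3.2.** Suppose $d<r$ and $F$ satisfies Lemma 3.1(a).

(a) If $G$ is a polynomial map of degree at most $j$ and $G\equiv0$, then $G=X*F+\partial F\,w$ with polynomial $X$ and $w$, where $\deg X\le j-e$ and $\deg w\le j-e+1$.

(b) Let $d\ge2$. If $Q,\tilde Q\in\mathcal F$ and $\ell Q\equiv\tilde Q$, then $Q\equiv v$ for a constant $v\in\mathcal S$.

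(c) Let $f$ be holomorphic on $\Omega$. Suppose that for every constant $v\in\mathcal S$ there is $Q\in\mathcal F$ with $fv\equiv Q$. Then $f$ is a polynomial of degree at most $e$.

*Proof.* (a) Homogenize $G$ to degree $j$. The equation $G^h=J_F^h\eta$ has a unique rational solution, whose entries are homogeneous of degrees $j-e$ and $j-e+1$. By Cramer's rule, their denominators divide every maximal minor of $J_F^h$. Hence $\eta$ is polynomial.

(b) Suppose $Q$ has degree $j\ge1$, and let $Q_j$ be its homogeneous part of that degree. Apply (a) to $\ell Q-\tilde Q$ and compare the terms of degree $e+j$. Since $\tilde Q$ contributes none, $Q_j(\theta)\in\operatorname{im}J_{\bar F}(\theta)$ wherever the leading part of $\ell$ is nonzero.

The argument of (a), applied to $J_{\bar F}$, gives $Q_j=J_{\bar F}\eta$, with homogeneous polynomial entries of degrees $j-e$ and $j-e+1$. Then $Q-J_F\eta$ has lower degree, is equivalent to $Q$, and satisfies the same hypothesis. Induction finishes the proof.

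(c) Let $\Delta$ be a maximal minor of $J_F$. Since $M>n^2+d$, some row is not used in $\Delta$. Take for $v$ the corresponding unit vector. The minor of $[J_F,\ fv-Q]$ on the enlarged set of rows vanishes, so $f\Delta$ is, up to sign, a maximal minor of $[J_F,\ Q]$.

It follows that $f$ is rational, and that $\theta_0^ef(\theta/\theta_0)$ times any maximal minor of $J_F^h$ is a polynomial. These minors have no common factor, so $\theta_0^ef(\theta/\theta_0)$ is a polynomial. $\square$

## 4 Basis transformation for matched parameters

We first compare two families that have the same transfer function at every parameter value. For SISO systems, put $P^\top=(A^\top,C^\top,B^\top,D)$. It has the same transfer function as $P$.

**Lemma 4.1.** Let $d<r$, let $F$ be generic, and let $F'\in\mathcal F$ satisfy $\pi\circ F'=\pi\circ F$.

(a) If $m+p\ge3$, then $F'=T\cdot F$ for a constant $T$.

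(b) If $m=p=1$ and $d\ge2$, then exactly one of $F'=T\cdot F$ and $F'=T\cdot F^\top$ holds for some constant $T$.

(c) Let $m=p=d=1$, and let $Z$ be the set of the $2N$ roots of $(o_1\rho_1)\circ F$. The roots of $o_1\circ F'$ form an $N$-element subset of $Z$, which determines $F'$ up to a constant similarity. Exchanging any root of $o_1\circ F$ for any root of $\rho_1\circ F$ gives the subset of some such $F'$.

*Proof.* We have $F^h=S\cdot F'^h$ with $S$ rational and homogeneous of degree zero. If $S$ is polynomial, it is constant.

(a) By transposition we may take $p\ge2$. The observability matrices of the first two outputs satisfy $O_iS=O_i'$. The denominators of $S$ therefore divide both $o_1\circ F^h$ and $o_2\circ F^h$, which are coprime.

(b) The observability and controllability matrices satisfy

$$S=O^{-1}O'=RR'^{-1},\qquad \det O'\det R'=\det O\det R.\tag{3}$$

All four determinants are forms of degree $N$, and $\det O$ and $\det R$ are irreducible. Hence $\det R'$ is proportional to one of these two. If it is proportional to $\det R$, then the denominators of $S$ divide two coprime forms, and $S$ is constant. Transposing $F'$ exchanges $\det O'$ and $\det R'$, which reduces the other case to this one. The cases exclude each other because $\det O$ and $\det R$ are not proportional.

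(c) The second identity in (3) gives the subset. If two families have the same subset, the first identity in (3), applied to them, again gives a constant $S$.

Let $\alpha$ be a root of $o_1\circ F$ and $\beta$ a root of $\rho_1\circ F$. There is a right eigenvector $v$ of $A(\alpha)$ with $C(\alpha)v=0$, and a left eigenvector $w$ of $A(\beta)$ with $wB(\beta)=0$.

We may choose them with $wv\ne0$. Indeed, the vector bundle description in Section 3 shows that this is possible on a dense open subset of $\{o_1=0\}\times\{\rho_1=0\}$. The exceptions have codimension at least three in $\mathcal S^2$. For generic $F$, the two-parameter family $(F(\alpha),F(\beta))$, $\alpha\ne\beta$, avoids them.

Choose a constant basis in which $v$ and $w$ are the first unit column and row, and set

$$F'(\theta)=\operatorname{diag}\Big(\frac{\theta-\alpha}{\theta-\beta},1,\dots,1\Big)\cdot F(\theta).$$

The entries multiplied by the fraction vanish at $\beta$, and those divided by it vanish at $\alpha$. Thus $F'\in\mathcal F$. Its observability determinant has the root $\beta$ in place of $\alpha$. $\square$

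## 5 Recovery of the hidden parameters

Assume $d<r$ in this section. The data are the value of the polynomial map

$$\Phi_\sigma(\xi)=\big(\pi(F(\theta_1)),\dots,\pi(F(\theta_\sigma))\big).$$

They are invariant under the group $\Gamma=GL_n\times\mathrm{Aff}(d)$, where $(T,a)$ sends $F$ to $T\cdot F\circ a^{-1}$ and $\theta_\nu$ to $a(\theta_\nu)$. The dimension of $\Gamma$ is $\gamma=n^2+d(d+1)$. The action is free wherever the submodels are minimal and the points affinely span $\mathbb C^d$.

Define

$$\mathcal K_\sigma=\{Q\in\mathcal F:\ Q(\theta_\nu)\in\operatorname{im}J_F(\theta_\nu),\ 1\le\nu\le\sigma\},$$

$$\mathcal K_\infty=\{X*F+\partial F\,w:\ X\text{ constant},\ w\text{ affine}\}\subset\mathcal K_\sigma .$$

Suppose every $F(\theta_\nu)$ lies in $\mathcal S^\circ$ and every $J_F(\theta_\nu)$ is injective. Then (2) identifies $\ker d\Phi_\sigma$ with $\mathcal K_\sigma$, and $\dim\mathcal K_\infty=\gamma$.

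**Definition 5.1.** The number $\sigma$ is *rigid* if $\mathcal K_\sigma=\mathcal K_\infty$ for generic configurations.

By semicontinuity of rank, it suffices to find one configuration with this equality and with all $J_F(\theta_\nu)$ injective. Any number larger than a rigid one is rigid.

**Lemma 5.1.** The number $H$ is rigid. Every rigid number exceeds $L$.

*Proof.* By Lemma 3.2(a), any $Q\in\mathcal F\setminus\mathcal K_\infty$ has $Q(\theta)\notin\operatorname{im}J_F(\theta)$ for generic $\theta$. Each new generic point thus lowers $\dim\mathcal K_\sigma$ until it reaches $\gamma$. This takes at most $ML-\gamma=H$ points.

Each point imposes at most $c$ conditions. A rigid $\sigma$ therefore satisfies $\sigma c\ge H=cL+n^2(L-1)+d(L-d-1)>cL$. $\square$

Rigidity excludes only nearby candidates. We now show that one more submodel controls all of them.

Suppose $\sigma-1$ is rigid. Fix a nonempty Zariski open set $\mathcal U\subset\mathcal X_\sigma$ on which the following hold:

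- $F$ satisfies Lemmas 3.1 and 4.1.
- Each $\theta_\nu$ has the property in Lemma 3.1(c), $F(\theta_\nu)\in\mathcal S^\circ$, and $J_F(\theta_\nu)$ is injective.
- A polynomial of degree at most $e$ is determined by its values at $\theta_1,\dots,\theta_L$.
- $\mathcal K_{\sigma-1}=\mathcal K_\infty$.

These properties are $\Gamma$-invariant, so we may take $\mathcal U$ to be $\Gamma$-invariant.

**Theorem 5.1.** Suppose $d<r$, $\sigma-1$ is rigid and $\xi$ is generic. Then the candidates are exactly the LSSs $(F'(\theta_\nu))_\nu$ with $F'\in\mathcal F$ and $\pi\circ F'=\pi\circ F$. For each such $F'$, the configuration $(F',\theta_1,\dots,\theta_\sigma)$ lies in $\mathcal U$. The points of any configuration with the same local models are the images of the $\theta_\nu$ under one invertible affine map.

*Proof.* *Step 1: reduction to generic competitors.* Let $\mathcal Y$ be the Zariski closure of the image of $\Phi_\sigma$. By generic smoothness [13, III.10.7], there is a smooth dense open set $\mathcal Y_0\subset\mathcal Y$ over which $\Phi_\sigma$ is a submersion at every point. Its fibers there have pure dimension $\gamma$. After shrinking $\mathcal Y_0$, they meet the complement of $\mathcal U$ in dimension less than $\gamma$.

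Take $\xi\in\mathcal U$ over $\mathcal Y_0$, and let $\mathcal L$ be its fiber. Then $\mathcal L\cap\mathcal U$ is dense in $\mathcal L$. It consists of orbits of dimension $\gamma$, hence of finitely many orbits. Every free orbit in $\mathcal L$ has dimension $\gamma$ and so lies in $\mathcal U$. This proves the second assertion.

A point of $\mathcal L$ has submodels $T_\nu\cdot P_\nu$, and its isomorphism class is labeled by $(T_1^{-1}T_\nu)_\nu$. This label is continuous and constant on orbits. It takes finitely many values on the dense set $\mathcal L\cap\mathcal U$, and hence no further values on $\mathcal L$. To find all candidates, it is therefore enough to consider $\xi'=(F',\theta_1',\dots,\theta'_\sigma)\in\mathcal L\cap\mathcal U$.

*Step 2: a local correspondence of parameters.* Let $\xi(\theta)$ be $\xi$ with its last point replaced by $\theta$, which ranges over a small ball $\Omega$ around $\theta_\sigma$. A local section of $\Phi_\sigma$ through $\xi'$ gives a holomorphic $\xi'(\theta)$ with $\Phi_\sigma(\xi'(\theta))=\Phi_\sigma(\xi(\theta))$.

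Delete the last point of $\xi'(\theta)$. The result stays in one fiber of $\Phi_{\sigma-1}$. Since $\mathcal K_{\sigma-1}=\mathcal K_\infty$ at $\xi'$, that fiber is locally a manifold of dimension $\gamma$, and the orbit map of $\Gamma$ is a local parametrization of it. Acting by an element of $\Gamma$ that depends holomorphically on $\theta$, we may assume

$$\xi'(\theta)=(F',\theta_1',\dots,\theta_{\sigma-1}',\psi(\theta)).$$

Consequently

$$\pi\circ F'\circ\psi=\pi\circ F,\qquad \ell'\circ\psi=\ell\quad\text{on }\Omega,\tag{4}$$

where $\ell'$ is the trace function of $F'$. For small $\Omega$, the map $\pi\circ F$ is an immersion by (2), so $\partial\psi$ is invertible.

*Step 3: matching the perturbations.* Let $[Q]_F(\theta)$ be the class of $d\pi_{F(\theta)}Q(\theta)$ modulo the image of $d(\pi\circ F)_\theta$. By (2), it vanishes exactly when $Q(\theta)\in\operatorname{im}J_F(\theta)$. By (4), $[Q]_F(\theta)$ and $[Q']_{F'}(\psi(\theta))$ lie in the same quotient space. Call $Q,Q'\in\mathcal F$ *partners* if these classes agree for all $\theta\in\Omega$.

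We claim that every $Q$ has a partner $Q'$, and every $Q'$ has a partner $Q$. The differentials of $\Phi_\sigma$ at $\xi(\theta)$ and $\xi'(\theta)$ have the same image, namely the tangent space of $\mathcal Y$. The tangent vector $(Q,0,\dots,0)$ at $\xi(\theta)$ thus has the same image as some $(Q'_\theta,w_1,\dots,w_\sigma)$ at $\xi'(\theta)$. The last component gives

$$[Q]_F(\theta)=[Q'_\theta]_{F'}(\psi(\theta)).$$

The first $\sigma-1$ components of the image do not depend on $\theta$. Hence $Q'_\theta-Q'_{\theta_\sigma}$ lies in the space $\mathcal K_{\sigma-1}=\mathcal K_\infty$ of $\xi'$, whose elements have zero class everywhere. So $Q'_{\theta_\sigma}$ is a partner of $Q$. The converse follows by exchanging the two configurations.

*Step 4: $\psi$ is affine.* Let $d\ge2$ and let $v\in\mathcal S$ be constant. Both $v$ and $\ell v$ belong to $\mathcal F$. Let $Q'$ and $\tilde Q'$ be partners of them. By (4), $\ell'Q'\equiv\tilde Q'$ with respect to $F'$ on $\psi(\Omega)$. Lemma 3.2(b), applied to $F'$, shows that $v$ has a constant partner $v'$.

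Let $g$ be any scalar polynomial of degree at most $e$. Then $gv'\in\mathcal F$ has a partner $Q$, and so $(g\circ\psi)v\equiv Q$ with respect to $F$. Since $v$ was arbitrary, Lemma 3.2(c) shows that $g\circ\psi$ is a polynomial of degree at most $e$. Take for $g$ a coordinate, and then its $e$th power. Each component of $\psi$ is a polynomial whose $e$th power has degree at most $e$, so it is affine.

If $d=1$, Lemma 3.1(c) and (4) show that $\pi\circ F$ and $\pi\circ F'$ are birational parametrizations of the same curve. Thus $\psi$ is a Möbius map. Since $\ell'\circ\psi=\ell$ and both traces are nonconstant polynomials, $\psi$ has no finite pole. It is again affine.

*Step 5: conclusion.* Now $F'\circ\psi\in\mathcal F$, and (4) holds on all of $\mathbb C^d$. For each $\nu$,

$$\pi(F(\psi^{-1}(\theta_\nu')))=\pi(F'(\theta'_\nu))=\pi(F(\theta_\nu)).$$

Lemma 3.1(c) gives $\theta'_\nu=\psi(\theta_\nu)$. The candidate therefore has submodels $(F'\circ\psi)(\theta_\nu)$. Conversely, every LSS of the stated form is clearly a candidate.

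By density, the points of every configuration $(F',\theta'_1,\dots,\theta'_\sigma)\in\mathcal L$ satisfy $\theta'_\nu=a(\theta_\nu)$ for some affine map $a$. By the first assertion and interpolation at $\theta_1,\dots,\theta_L$, we have $\pi\circ F'\circ a=\pi\circ F$. The right-hand side has generic rank $d$, so $a$ is invertible. $\square$

## 6 The number of submodels

### 6.1 Necessary conditions

**Lemma 6.1.** Suppose either that $d\ge r$, or that $d<r$ and $\sigma<L+(L-1)n^2/c$. Then a generic real configuration has uncountably many pairwise nonisomorphic real candidates.

*Proof.* Let $d\ge r$. Each $J_F(\theta_\nu)$ is generically surjective. By the implicit function theorem, every real $F'$ near $F$ takes a value similar to $P_\nu$ at some point near $\theta_\nu$. Choose an affine function $a$ with $a(\theta_1)=0$ and $a(\theta_2)=1$. For $T$ near the identity, put

$$F'=F+a\,(T\cdot P_2-P_2).$$

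This gives a candidate whose first two submodels are $P_1$ and $T\cdot P_2$. Distinct $T$ give nonisomorphic candidates.

Let $d<r$. If $\sigma\le L$, interpolation shows that every choice of bases gives a candidate. Otherwise, the real fiber of $\Phi_\sigma$ near $\xi$ is a manifold of dimension at least $ML+\sigma d-\sigma r=ML-\sigma c$.

Within one isomorphism class, a nearby configuration is determined by the common similarity and its first $L$ points. Indeed, these determine $F'$ by interpolation, and $F'$ is injective near each remaining point. Each class thus occupies a semialgebraic set of dimension at most $n^2+Ld$. The hypothesis on $\sigma$ says that $n^2+Ld<ML-\sigma c$, so countably many classes cannot cover the fiber. $\square$

### 6.2 Affine families

For $e=1$, the necessary condition is close to sufficient. Put

$$q=\max(m,p),\qquad \kappa=\Big\lceil\frac{n}{\max(1,\lfloor q/2\rfloor)}\Big\rceil,\qquad s=\max\big(\kappa,\lceil n^2/c\rceil\big).\tag{5}$$

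Unit vectors are denoted by $\varepsilon_i$, with $\varepsilon_i=0$ when the index is out of range.

**Lemma 6.2.** Let $P(t)=F_0+tF_1$ be generic and let $Q(t)$ be affine. If $Q(t_\nu)=X_\nu*P(t_\nu)$ at $\kappa+2$ distinct points, then $Q(t)\in\{X*P(t)\}$ for generic $t$.

*Proof.* Let $q=1$, so that $\kappa=n$. The coefficients of the numerator and the monic denominator of the transfer function are similarity invariants of degree at most $n+1$. Their derivatives at $P(t)$ in the direction $Q(t)$ have degree at most $n+1$ in $t$ and have $n+2$ zeros. They vanish identically, and (2) gives the claim.

Let $q\ge2$, and assume $p=q$ by transposition. We first show that the rows of

$$t^aC(t)A(t)^j,\qquad a+j<\kappa,\tag{6}$$

span all polynomial row vectors of degree at most $\kappa$. This is an open condition, so one example suffices. Taking a direct sum of at most $\lfloor p/2\rfloor$ blocks, we only need an example with two outputs and any order $h\le\kappa$.

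In homogeneous coordinates $(t_0,t)$, let $\varepsilon_iA=t_0\varepsilon_{i+1}+t\varepsilon_{i-1}$, and let $C$ have rows $t_0\varepsilon_1$ and $t\varepsilon_h$. Consider the quotient of $\mathbb C[t_0,t]^{1\times h}$ by the submodule generated by the rows of all $CA^j$. With $z$ acting as $A$, it is the $\mathbb C[t_0,t,z]$-module with generators $\varepsilon_1,\dots,\varepsilon_h$ and relations

$$t_0\varepsilon_{i+1}-z\varepsilon_i+t\varepsilon_{i-1}=0,\qquad 0\le i\le h+1 .$$

By Cramer's rule, the maximal minors of this band matrix annihilate the quotient. Deleting relations $a$ and $a+b+1$ gives a minor with diagonal term $\pm t_0^az^bt^{h-a-b}$. Its other terms have lower degree in $z$. The reason is that the number of factors $t_0,t$ in a term is the sum of the squared differences of the matched indices, and the order-preserving matching uniquely minimizes this sum.

The minors therefore span all forms of degree $h$. The quotient vanishes in degree $\kappa$, which proves the spanning property.

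Express each $t^a\varepsilon_i$, $0\le a\le\kappa$, as a linear combination of the rows (6). Differentiate these combinations in the direction $Q$, keeping their coefficients fixed. The derivative of $CA^j$ in the direction $X*P$ is $-CA^jX$. After a change of sign, we obtain matrix polynomials $Y_a$ of degree at most $\kappa$ with $Y_a(t_\nu)=t_\nu^aX_\nu$.

Each $Y_{a+1}-tY_a$ has $\kappa+2$ zeros and so vanishes. Thus $Y_\kappa=t^\kappa Y_0$, and $Y_0$ is constant. All $X_\nu$ equal $Y_0$, whence $Q=Y_0*P$. $\square$

The next proof adapts McNaughton's wrap-around rule [15].

**Lemma 6.3.** Let $0\le l_i\le s$ be integers with $\sum_il_i\ge sh$. There are $g_i\in\mathbb C[t]^h$ with $\deg g_i\le s-l_i$ such that the vectors $t^bg_i$, $0\le b<l_i$, span all vectors of degree less than $s$.

*Proof.* List the monomials $t^a\varepsilon_j$, $0\le a<s$, first by $j$ and then by $a$. Cut the list into consecutive runs of lengths $l_i$, truncating at its end. Set $g_i=0$ for empty runs. If run $i$ starts at $t^a\varepsilon_j$, put

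$$g_i=t^a\varepsilon_j\ \text{ if } a+l_i\le s,\qquad g_i=t^{s-l_i}\varepsilon_j+\varepsilon_{j+1}\ \text{ otherwise}.$$

Each monomial of the run occurs in a different multiple $t^bg_i$. Assign that multiple to it.

Join two monomials by an edge when their sum is one of the multiples. At most one run passes from $j$ to $j+1$, so the graph is a disjoint union of paths. A path has more vertices than edges, so one of its vertices is assigned a multiple with a single term. That monomial lies in the span, and hence so does the whole path. $\square$

**Theorem 6.1.** If $e=1$ and $d<r$, then $1+d(s+1)$ is rigid.

*Proof.* Write $F=F_0+\sum_i\theta_iF_i$, and restrict it to the first coordinate axis, completed to $\mathbb P^1$. By the codimension counts in Lemma 3.1(a), $J_F^h$ is injective on this whole line for generic $F$. We obtain vector bundles

$$\mathcal E=\operatorname{coker}\big(\mathcal O(-1)^{n^2}\oplus\mathcal O\to\mathcal S\otimes\mathcal O\big),\qquad \mathcal N=\operatorname{coker}\big(\mathcal O^{d-1}\to\mathcal E\big).$$

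The first map is $(X,w)\mapsto X*F^h+wF_1$, and the second is given by $F_2,\dots,F_d$. The fibers of $\mathcal N$ are the cokernels of $J_F$.

The bundle $\mathcal E$ is globally generated, of rank $r-1$ and degree $n^2$. By the Birkhoff–Grothendieck theorem, $\mathcal E=\bigoplus_i\mathcal O(b_i)$ with $b_i\ge0$ and $\sum_ib_i=n^2$. Since $H^1(\mathcal O(j))=0$ for $j\ge-1$, every section of $\mathcal E$ comes from a constant in $\mathcal S$. Likewise, the sections of $\mathcal E(1)$ and $\mathcal N(1)$ come from affine maps $Q(t)$.

We claim that $b_i\le\kappa$. Otherwise a nonzero section of $\mathcal E(1)$ vanishes at $\kappa+2$ finite points. Represent it by $Q(t)$, and subtract an affine multiple of $F_1$ to make the state matrix of $Q$ traceless. At each of the points, $Q=X_\nu*F+w_\nu F_1$, and taking traces gives $w_\nu=0$. Lemma 6.2 then says that the section is zero, a contradiction.

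Next we show that $H^0(\mathcal N(-s-1))=0$. Since $b_i\le s$, this space is the kernel of

$$H^1(\mathcal O(-s-1))^{d-1}\longrightarrow H^1(\mathcal E(-s-1)).$$

The Serre dual of this map is

$$\bigoplus_iH^0(\mathcal O(s-1-b_i))\longrightarrow H^0(\mathcal O(s-1))^{d-1}.$$

It is multiplication by polynomial vectors $g_i$ of degree at most $b_i$. These vectors are generic, because $F_2,\dots,F_d$ give generic sections of $\mathcal E$. With $l_i=s-b_i$, we have

$$\sum_il_i=s(r-1)-n^2\ge s(d-1).$$

Lemma 6.3 shows that the dual map is surjective, as required.

Thus an affine $Q(t)$ that lies in $\operatorname{im}J_F$ at $s+2$ points of the axis gives the zero section of $\mathcal N(1)$. On the axis it has the form $X*F+\partial F\,w$, with $X$ constant and $w$ affine.

For generic $F$ the same holds on every axis. Take the origin and $s+1$ further points on each axis, and let $Q\in\mathcal K_\sigma$. The matrices $X$ found on different axes agree, since $J_F(0)$ is injective. The affine map $Q-X*F$ takes values in $\operatorname{span}(F_1,\dots,F_d)$ on all the axes, hence everywhere. So $Q\in\mathcal K_\infty$. $\square$

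## 7 Main result

We can now answer Problem 2.1.

**Theorem 7.1.** Suppose that Assumptions 2.1 and 2.2 hold with a generic real configuration. Let $r=n(m+p)+mp$.

(a) If $d\ge r$, there are uncountably many nonisomorphic real candidates for every $\sigma\ge2$. The same holds if $d<r$ and $\sigma<L+(L-1)n^2/(r-d)$.

(b) If $d<r$ and $\sigma\ge H+1$, the isomorphism classes of candidates are as follows.

| Case | Isomorphism classes |
|---|---|
| $m+p\ge3$ | only the true LSS |
| $m=p=1$, $d\ge2$ | exactly two: the true LSS and its transpose |
| $m=p=d=1$ | exactly $\binom{2N}{N}$ over $\mathbb C$, where $N=en(n+1)/2$ |

(c) If $e=1$ and $d<r$, conclusion (b) holds for all $\sigma\ge\sigma_+=2+d(s+1)$, with $s$ as in (5). Let $\sigma_-=d+1+dn^2/(r-d)$ be the necessary number from (a). Then $\sigma_+\le9\sigma_-$. If $r-d\le n^2/\kappa$, then $\sigma_+-\sigma_-<d+1$. If in addition $r-d$ divides $n^2$, then $\sigma_+=\sigma_-+1$.

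*Proof.* Part (a) is Lemma 6.1.

In (b) and (c), $\sigma-1$ is rigid by Lemma 5.1 and Theorem 6.1, respectively. By Theorem 5.1, the candidates come from the families $F'$ with $\pi\circ F'=\pi\circ F$. Interpolation at $\theta_1,\dots,\theta_L$ shows that two such families give isomorphic LSSs exactly when they differ by a constant similarity. Lemma 4.1(a) and (b) give the first two rows of the table.

Lemma 4.1(c) gives the upper bound in the third row. By Theorem 5.1, each $F'$ again gives a configuration in $\mathcal U$, so roots can be exchanged repeatedly. Every $N$-element subset of $Z$ is reached in this way.

It remains to compare $\sigma_+$ and $\sigma_-$. We have $\kappa\le\lceil3n/q\rceil$. If $q\le n$, then $c\le r\le3nq$, so $\kappa\le1+9n^2/c$. If $q>n$, then $\kappa\le3$. In both cases $s+1\le9(1+n^2/c)$, which gives $\sigma_+\le9\sigma_-$. If $c\le n^2/\kappa$, then $s=\lceil n^2/c\rceil$ and $\sigma_+-\sigma_-=1+d(s-n^2/c)$. $\square$

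In the first row, the local models determine the response to every input and every switching sequence, with no dwell time restriction. Under (c), the minimum in (1) equals $d$, and the minimizers give exactly the listed candidates. So $d$ need not be known in the affine case.

**Corollary 7.1.** Consider the SISO cases of Theorem 7.1(b) or (c). Run submodel 1 for $n$ steps and then submodel 2 for $n$ steps. For a generic configuration, any initial state and almost every input, only the true isomorphism class is consistent with the outputs.

*Proof.* A wrong candidate has submodels $T(\theta_\nu)\cdot P_\nu$ with $T(\cdot)$ rational and nonconstant. Up to constant left factors, these functions form a finite list depending only on $F$. Hence $T(\theta_1)\ne T(\theta_2)$ generically.

Let $x$ be the true state at the switch. By observability of both submodels, a consistent candidate has state $T(\theta_1)x=T(\theta_2)x$ at that time. By controllability, $x$ is a surjective affine function of the first $n$ inputs. The equality therefore fails for almost every input. $\square$

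## 8 Examples

**Example 1.** Let $n=m=p=e=1$, so that $r=3$. A local model is the triple $(A,D,BC)$.

For $d=2$, the pair $(A,D)$ gives coordinates on the parameter plane. Six generic submodels determine $BC$ as a quadratic in these coordinates, in agreement with $\sigma_+=6$. Its two affine factors can be assigned to $B$ and $C$ in two ways, which give the system and its transpose.

For $d=3$, the submodels lie on a hyperplane of $\mathbb R^4$. Their similarity classes are hyperbolas that cross it transversally. Every nearby hyperplane meets them all and gives another candidate.

**Example 2.** Let $n=10$, $m=p=2$ and $e=1$. Then $r=44$ and $\kappa=10$, while the linear invariants reveal at most five parameters.

For $d=6$, at least 23 generic submodels are needed and 68 suffice. The rank condition of [1] would require at least 670 switches to align those 68 submodels. For $d=40$, the two bounds are 1041 and 1042. For $d=44$, no number suffices.

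**Example 3.** Genericity cannot be replaced by minimality. Let $n=2$, and take a minimal triple $(A,B,C)$ with $A$ diagonal and any $m,p$. Put $F(\theta)=(A,B,C,\theta D)$ with $D\ne0$, and let $X=\begin{pmatrix}0&1\\0&0\end{pmatrix}$.

Since $X^2=XAX=0$, the family $(I+\lambda\theta X)\cdot F(\theta)$ is affine in $\theta$ for every $\lambda$. At any two or more distinct points, these families give pairwise nonisomorphic LSSs with the same local models.

## 9 Conclusions

We studied the basis transformation problem when neither transitions nor operating parameters are observed. For generic polynomial families, enough exact local models fix the bases if and only if $d<n(m+p)+mp$, apart from a finite and explicit SISO ambiguity. For affine families we also found the order of the number of submodels required.

These are identifiability results. We have not given a polynomial-time method for (1) or an error bound for noisy local models. For $e\ge2$, our bounds on the number of submodels do not match in general. Families with prescribed zeros or low-rank coefficients are not generic in our sense and need a separate analysis.
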